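\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Talking and Working on Any Schedule: Near-Optimal Compressed Federated Learning over Heterogeneous Edge Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge devices in federated learning (FL) differ in how much they can compute and upload, and both budgets change during training. Li et al.\ proved a non-convex convergence bound for devices with unequal but fixed gradient sparsities. In this work, we treat every schedule of per-device, per-round computing and upload budgets. We show that the attainable accuracy is governed by one quantity, the weight of a minimum cut of the time axis. An online algorithm reaches this accuracy without knowing future budgets. Conversely, in high dimension and at high accuracy, no randomized protocol with any encoder does better, up to logarithmic factors in the accuracy and the upload budgets. For fixed sparsities, the result improves the bound of Li et al.\ and those of later compressed methods, and shows that the sparsities act through their power means of orders $2$ and $1/3$. For fading links, it gives rates that neither the average nor the worst bandwidth predicts.
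\end{abstract}

\section{Introduction}
Federated learning (FL) trains a common model on data that stay on edge devices. Each device spends resources on computing stochastic gradients (``working'') and on uploading information about them (``talking''). In a wireless system these resources are unequal across devices. They also vary with fading, competing workloads and growing batch sizes. A convergence theory for such a system should say how much progress a given pattern of resources allows.

Li et al.~\cite{li} took a step in this direction. In their FT-LSGD-DB algorithm, participant $m\in\{1,\dots,M\}$ runs local SGD and uploads $k_m=d/\delta_m$ of the $d$ coordinates per round, using ${\rm Top}_k$ with error compensation. Write $\bar\delta_\gamma=(\frac1M\sum_m\delta_m^\gamma)^{1/\gamma}$. With the best learning rate, their Theorem~1 gives $\E\|\nabla F\|^2\le\varepsilon$ for the global loss $F$ after\footnote{We read the left side of that theorem as the expected squared gradient norm of $F$, and $\sigma^2$ as the variance of one sample, as in its proof.}
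\begin{equation}\label{eq:old}
\mathcal O\left(\frac{L\Delta}{\varepsilon}\left[\frac{\bar\delta_2G}{\sqrt\varepsilon}+\frac{\sigma^2}{Mn\varepsilon}\right]\right)
\end{equation}
rounds. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, $\sigma^2$ and $G^2$ bound the variance and second moment of a stochastic gradient, and $n$ is the work per round.

Later methods improve on \eqref{eq:old}, but they do not determine what is possible with heterogeneous data and changing budgets. The difficulty is that shortages act on different time scales. A small group of slow devices can be ignored while the model moves a long distance, whereas a large group can be ignored only briefly. Order matters too, since a sample helps only if bandwidth is available after it is drawn. Our contributions are as follows.

\begin{itemize}
\item We define the \emph{minimum cut} $\Phi$ of an arbitrary schedule of computing and upload budgets. We give an online algorithm that converges as soon as $\Phi\ge L\Delta$ (Theorem~\ref{thm:up}).

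\item We prove a converse on every schedule, up to logarithmic factors in accuracy and bandwidth (Theorem~\ref{thm:low}). It counts bits, so it covers ${\rm Top}_k$, quantization, error compensation and local steps.

\item For the fixed sparsities of \cite{li}, we replace the bracket in \eqref{eq:old}, at high accuracy and up to logarithms, by
\begin{equation}\label{eq:new}
1+\frac{\bar\delta_2}{\sqrt M}+\sqrt{\frac{\bar\delta_{1/3}\,\sigma^2}{Mn\varepsilon}}+\frac{\sigma^2}{Mn\varepsilon},
\end{equation}
and we show that all four terms are necessary. We also solve a model with fading links.
\end{itemize}

Section II discusses earlier work. Section III presents the algorithm and its guarantee, and Section IV the lower bound. Section V compares explicit rates, and Section VI concludes. The two theorems are proved in the Appendix.

\section{Related Work}
The analysis in \cite{li} builds on Qsparse-local-SGD~\cite{basu}. EF21~\cite{ef21} and its momentum variant~\cite{ef21m} later removed the bounded-gradient assumption from error feedback. Huang et al.~\cite{huang} and He et al.~\cite{he} proved lower bounds for worst-case compressors and nearly matched them with NEOLITHIC. MARINA~\cite{marina} compresses gradient differences with independent unbiased compressors, which reduces the cost of sparsity $\delta$ to $\delta/\sqrt M$. Among the results we know for heterogeneous data under bounded variance, the best is that of M4, due to Begunov and Tyurin~\cite{m4}, which is stated for a common compression level.

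A second line studies unequal resources. Shadowheart SGD~\cite{shadow} handles unequal computing and communication times when all workers sample the same distribution. Its rate contains the equal-sparsity form of the third term in \eqref{eq:new}, and its lower bound is for fixed speeds and a random sparsifier. Tyurin~\cite{tyurin} found tight bounds for zero-respecting methods under arbitrary computing dynamics, with free communication and only the global loss assumed smooth. These two papers are the closest to ours. We allow both resources to vary arbitrarily, with heterogeneous data and unrestricted protocols.

Several of our tools are borrowed. The binary tree of gradient differences with normalized steps comes from Arora et al.~\cite{arora}, who build on SPIDER~\cite{spider}. Waiting until an estimate is accurate enough follows Malenia SGD~\cite{malenia,tyurin}, and uploading while still sampling appears in~\cite{shadow}. The lower bound uses the randomly embedded chains of Carmon et al.~\cite{carmon}, split between machines as in~\cite{as15}. Peng et al.~\cite{peng} hide each direction of a chain in dense noise across the components of a finite sum, and Wu et al.~\cite{wu} use a separate clock with its own scale. Our information bound follows the Fisher information method of~\cite{bho,bo}. The new ingredients are the cut and a chain with many scales that realizes any cut while charging for $\Omega(d)$ bits of information at every stage.

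\section{Federated Learning with Time-Varying Compression}

\subsection{Federated Learning Algorithm Design}
A server and participants $\cM=\{1,\dots,M\}$ seek a stationary point of
\[
F(w)=\frac1M\sum_{m=1}^Mf_m(w),\qquad w\in\R^d .
\]
Training lasts $K$ rounds. In round $t$, participant $m$ first performs $n_{m,t}$ units of work, each consisting of two stochastic gradient calls. It then uploads $k_{m,t}$ words of $B$ bits. The server makes no gradient calls and, as in \cite{li}, broadcasts for free. Shared randomness is available.

The \emph{schedule} $(n_{m,t},k_{m,t})$ is an arbitrary fixed array of nonnegative integers. Our algorithm learns the entries for round $t$ only in that round. The setting of \cite{li} has $k_{m,t}=d/\delta_m$, and $n_{m,t}$ is about half the number of samples used in the local steps of round $t$. Throughout, $c$ and $C$ denote positive universal constants.

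We first measure how useful a \emph{window} $J$ of consecutive rounds is. For $s\in J$, let
\[
n_m^J(s)=\sum_{t\in J,\,t\le s}n_{m,t},\qquad
k_m^J(s)=\sum_{t\in J,\,t\ge s}k_{m,t},
\]
and let $D_m^J(s)=\max\{1,d/(\lambda k_m^J(s))\}$. The parameter $\lambda\ge1$ multiplies all upload budgets, and the algorithm uses $\lambda=1$. For a radius $R>0$, define
\begin{equation}\label{eq:v}
v_m(J,R)=\min_s\left\{(D_m^J(s)-1)R^2+\frac{D_m^J(s)\sigma^2}{n_m^J(s)}\right\}.
\end{equation}
The minimum is over $s\in J$ with $n_m^J(s)>0$ and $k_m^J(s)>0$, and it is $\infty$ if there is no such $s$. Up to a factor of two, \eqref{eq:v} bounds the variance of estimating a vector of norm at most $R$ by working until round $s$ and talking from then on.

The server may also drop a set $X$ of participants, at a bias of $R/M$ each. The error of the window is therefore
\begin{equation}\label{eq:E}
\cE_\lambda(J,R)=\min_{X\subseteq\cM}\frac1M\bigg[|X|R+\Big(\sum_{m\notin X}v_m(J,R)\Big)^{1/2}\bigg].
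\end{equation}
It can be computed by sorting the $v_m$. It is nondecreasing in $R$, and it does not increase when the window or the budgets are enlarged. Moreover, $\cE_\lambda(J,R)\le R=\cE_\lambda(\emptyset,R)$.

\begin{algorithm}[!t]
\caption{Tree-Structured FL with Adaptive Windows}\label{alg}
{\bf Input:} tolerance $\alpha\in(0,G)$; depth $0\le h\le\lceil\log_2(G/\alpha)\rceil$\\
{\bf Initialization:} $w_0=0$
\begin{algorithmic}[1]
\For{$p=0,1,2,\dots$, until the rounds run out}
 \If{$2^h$ divides $p$}
  \State $R_p\gets G$, \ $g^{\rm old}\gets0$
  \State Set the targets $\mu_m=\nabla f_m(w_p)$
 \Else
  \State Let $2^j$ be the largest power of two dividing $p$
  \State $R_p\gets2^j\alpha$, \ $g^{\rm old}\gets g_{p-2^j}$
  \State Set the targets $\mu_m=\nabla f_m(w_p)-\nabla f_m(w_{p-2^j})$
 \EndIf
 \State $J\gets\emptyset$
 \While{$\cE_1(J,R_p)>\alpha$}
  \State Work and talk for one round, and add it to $J$
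 \EndWhile
 \State Let $X$ attain the minimum in \eqref{eq:E}
 \State Decode $\hat\mu_m$ for $m\notin X$
 \State $g_p\gets g^{\rm old}+\frac1M\sum_{m\notin X}\hat\mu_m$
 \State $w_{p+1}\gets w_p-\frac\alpha L\,g_p/\|g_p\|$ \ (with $0/0=0$)
\EndFor
\State $P\gets$ number of completed steps, \ $\bar g\gets\frac1P\sum_{p<P}\|g_p\|$
\State Draw $p$ uniformly from $\{p<P:\|g_p\|\le2\bar g\}$
\State \Return $\hat w=w_p$ \ (or $\hat w=0$ if $P=0$)
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} estimates gradient differences over dyadic distances. Each estimate takes just as many rounds as \eqref{eq:E} requires. Within a step, three operations are performed.
\begin{enumerate}
\item \emph{Working:} Each unit of work gives participant $m$ an independent unbiased sample of its target $\mu_m$. It keeps the running mean of these samples, which is initially zero.
\item \emph{Talking:} It cycles through its own fresh, uniformly random permutation of the coordinates, known to the server. Each word is the next coordinate of the current running mean, rounded to the nearest point of $\{i\alpha/d:i\in\mathbb Z,\ |i|<2^{B-1}\}$.
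\item \emph{Decoding:} Let $s$ attain the minimum in \eqref{eq:v}. The server puts the last $\min\{d,k_m^J(s)\}$ words in their coordinates, sets the other coordinates to zero, and multiplies by $D_m^J(s)$. The result is $\hat\mu_m$.
\end{enumerate}

\subsection{Convergence Analysis and Discussion}
We use the smoothness and moment conditions of \cite{li}. No similarity between the local losses is assumed.

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f_m$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$, where $L,\Delta>0$.
\end{assumption}

\begin{assumption}[Moments]\label{a2}
A call by participant $m$ at $w$ uses a fresh independent sample and returns $g$ with $\E g=\nabla f_m(w)$, $\E\|g-\nabla f_m(w)\|^2\le\sigma^2$ and $\E\|g\|^2\le G^2$, where $G\ge\sigma>0$.
\end{assumption}

For an interval $I$ of rounds, let $I^-$ be $I$ without its last round. A \emph{cut} at level $\alpha\in(0,G)$ is a partition of $\{1,\dots,K\}$ into consecutive nonempty intervals $I_0,\dots,I_r$, together with radii $R_0=G$ and $R_1,\dots,R_r\le G$, such that
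\begin{equation}\label{eq:cut}
\cE_\lambda(I_j^-,R_j)>\alpha,\qquad j=0,\dots,r.
\end{equation}
Every radius then exceeds $\alpha$. The \emph{minimum cut} is
\begin{equation}\label{eq:Phi}
\Phi_\lambda(\alpha)=\inf_{\rm cuts}\ \alpha\,(R_1+\dots+R_r).
\end{equation}
Single rounds always form a cut, so $\Phi_\lambda(\alpha)\le\alpha^2K$. Intuitively, the resources in $I_j$ cannot follow the gradient over a distance $R_j/L$, and moving that far at slope $\alpha$ lowers the loss by $\alpha R_j/L$.

\begin{theorem}\label{thm:up}
Let Assumptions \ref{a1} and \ref{a2} hold, let $0<\alpha<G$, and let $B\ge C\log_2(2dMKG/\alpha)$. On every schedule with $\Phi_1(\alpha)\ge L\Delta$, Algorithm~\ref{alg} with $h=\lceil\log_2(G/\alpha)\rceil$ satisfies
\[
\E\|\nabla F(\hat w)\|^2\le121\,(h+1)^2\alpha^2 .
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

We next specialize to fixed sparsities, keeping the same condition on $B$. Define
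\[
\tau(\alpha)=1+\frac{\bar\delta_2}{\sqrt M}+\sqrt{\frac{\bar\delta_{1/3}\,\sigma^2}{Mn\alpha^2}}+\frac{\sigma^2}{Mn\alpha^2}.
\]

\begin{corollary}\label{cor:up}
Let $k_{m,t}=d/\delta_m$ with $\delta_m\ge1$, and let $n_{m,t}=n\ge1$.

(i) The condition $\Phi_1(\alpha)\ge L\Delta$ holds whenever
\[
K\ge17\,\tau(\alpha)\left(\frac{L\Delta}{\alpha^2}+\frac G\alpha\right).
\]

(ii) With $h=0$, we have $\E\|\nabla F(\hat w)\|^2\le121\alpha^2$ whenever
\[
K\ge\left\lceil\frac{L\Delta}{\alpha^2}\right\rceil\left\lceil\frac{4\bar\delta_1G}{\alpha}+\frac{8\sigma^2}{Mn\alpha^2}\right\rceil .
\]
\end{corollary}

\begin{proof}
Order the participants so that $\delta_1\ge\dots\ge\delta_M$. In a window of $T$ rounds, let $s$ be the $\lceil T/2\rceil$-th round. Then $n_m^J(s)\ge nT/2$ and $D_m^J(s)\le\max\{1,2\delta_m/T\}$. Since $2x-1\le x^2$,
\[
v_m\le\frac{\delta_m^2R^2}{T^2}+\frac{2\sigma^2}{nT}+\frac{4\delta_m\sigma^2}{nT^2}.
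\]

(i) Let $R>\alpha$ and $u=\lceil M\alpha/(2R)\rceil$. Dropping the participants $m<u$ costs a bias of at most $\alpha/2$. From $u\delta_u^{1/3}\le\sum_m\delta_m^{1/3}$ we get
\[
\sum_{m\ge u}\delta_m\le\delta_u^{2/3}\sum_m\delta_m^{1/3}\le4(R/\alpha)^2M\bar\delta_{1/3}.
\]
If $T\ge16\tau R/\alpha$, it follows that
\[
\frac1{M^2}\sum_{m\ge u}v_m\le\alpha^2\Big(\frac1{256}+\frac18+\frac1{16}\Big)<\frac{\alpha^2}4,
\]
so $\cE_1(J,R)\le\alpha$. Hence every cut has $|I_j|\le17\tau R_j/\alpha$. Summing over $j$ gives $K\le17\tau(G/\alpha+\Phi_1(\alpha)/\alpha^2)$.

(ii) Here $R=G$. Drop the participants with $\delta_m>2\bar\delta_1G/\alpha$, of whom there are at most $M\alpha/(2G)$. Let $T$ be the second factor in the bound on $K$. All remaining participants have $D_m^J(s)=1$ and $v_m\le2\sigma^2/(nT)$, so $\cE_1(J,G)\le\alpha$. Thus each step takes at most $T$ rounds and $P\ge L\Delta/\alpha^2$. Lemma~\ref{lem:steps} in Appendix A completes the proof.
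\end{proof}

Part (i) gives \eqref{eq:new} up to logarithms when $G\sqrt\varepsilon\le L\Delta$. Part (ii) has no logarithm in the number of rounds and is never worse in order than \eqref{eq:old} for nontrivial accuracies, because $\bar\delta_1\le\bar\delta_2$.

By monotonicity of \eqref{eq:E}, both parts also apply when the stated budgets are available during $K$ consecutive rounds of a longer schedule. This covers the growing batches of \cite{li}. In that case $n$ in \eqref{eq:old} is at most the harmonic mean of the work per round, up to a constant, and each round in the second half of training has at least half of that mean.

\section{Optimality on Every Schedule: Problem Formulation and Lower Bound}

\subsection{Problem Formulation}
A \emph{protocol} is any randomized procedure that respects the schedule. Participants may query arbitrary points adaptively, and may encode all they know in any way into their $Bk_{m,t}$ bits. The server outputs $\hat w$ after round $K$. The protocol may know $L,\Delta,\sigma,G$ and the entire schedule in advance. FT-LSGD-DB is such a protocol, with one index and one floating-point value per word. We ask what accuracy a protocol can guarantee on all instances satisfying Assumptions \ref{a1} and \ref{a2}.

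\subsection{Lower Bound and Discussion}
Let $\ell=\log_2(2dM)$ and $Q=1+2\sum_{m,t}n_{m,t}$.

\begin{theorem}\label{thm:low}
There are universal constants $c,C>0$ with the following property. Let $M\ge2$, $0<\alpha<G$, $\alpha G\le L\Delta\le G^2$, and
\begin{equation}\label{eq:dim}
d\ge C(\ell L\Delta/\alpha^2)^3\ln(dQ).
\end{equation}
Put $\lambda=\lceil CB\ell^3\rceil$. If $\Phi_\lambda(\alpha)<L\Delta$, then for every protocol there is an instance satisfying Assumptions \ref{a1} and \ref{a2} on which
\[
\E\|\nabla F(\hat w)\|^2\ge c\,\alpha^2/\ell^4 .
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The two theorems fit together as follows. Suppose that some protocol, designed for one particular schedule, guarantees an error below $c\alpha^2/\ell^4$. Then $\Phi_\lambda(\alpha)\ge L\Delta$. Hence Algorithm~\ref{alg} guarantees the error $121(h+1)^2\alpha^2$ with the same rounds, the same work and $\lambda$ times the uploads. For words of logarithmic length, both losses are polylogarithmic.

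\begin{corollary}\label{cor:low}
For the schedule of Corollary~\ref{cor:up}, if $3M\alpha\le G$, then
\[
\Phi_\lambda(\alpha)\le C\lambda(1+\ln M)^{3/2}\,\alpha^2K/\tau(\alpha).
\]
Thus, when Theorem~\ref{thm:low} also applies, the factor \eqref{eq:new} is optimal up to powers of $\ell$ and $B$.
\end{corollary}

\begin{proof}
For any schedule, $\cE_\lambda(J,R)>\alpha$ holds if, for some $u\ge1$,
\begin{equation}\label{eq:crit}
R\ge\frac{3M\alpha}u\ \text{ and }\ v_m\ge\frac{2M^2\alpha^2}u\ \text{for $u$ participants}.
\end{equation}
Indeed, dropping more than $u/3$ participants makes the bias exceed $\alpha$. Otherwise the remaining variances sum to more than $M^2\alpha^2$.

Let $\delta_1\ge\dots\ge\delta_M$. If $|J|\le T$ and $m\le u$, then $D_m^J(s)\ge\max\{1,\delta_u/(\lambda T)\}$ and $n_m^J(s)\le nT$. So \eqref{eq:crit} holds for each of the following choices, with $u=M$ in the last:
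\begin{align*}
R&=3M\alpha/\sqrt u,& T&=\delta_u/(2\lambda);\\
R&=3M\alpha/u,& T&=\frac{\sigma}{M\alpha}\sqrt{\frac{u\delta_u}{2\lambda n}};\\
R&=3\alpha,& T&=\sigma^2/(2Mn\alpha^2).
\end{align*}
Intervals of $\lfloor T\rfloor+1$ rounds, the first possibly shorter, therefore form a cut of weight at most $\alpha RK/\max\{1,T\}$. It remains to choose $u$. For nonnegative numbers $a_u$ we have $\max_uua_u\ge\sum_ua_u/(1+\ln M)$. Apply this to $a_u=\delta_u^2$ in the first choice and to $a_u=\delta_u^{1/3}$ in the second, and take the lightest of the three cuts.
\end{proof}

\section{Performance Comparison}
Our comparison is analytical. Table~\ref{tab} lists the factor multiplying $L\Delta/\varepsilon$ in the number of rounds, without logarithms and start-up terms. The row for M4 is Theorem~3.5 of \cite{m4} with a free downlink.

\begin{table}[!h]
\centering
\caption{Fixed budgets, with $\delta=\max_m\delta_m$ and $\varsigma=\sigma^2/(Mn\varepsilon)$}\label{tab}
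\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Method & Factor\\
\hline
FT-LSGD-DB \cite{li} & $\bar\delta_2G/\sqrt\varepsilon+\varsigma$\\
NEOLITHIC \cite{huang,he} & $\delta+\varsigma$\\
M4 \cite{m4} & $1+\delta/\sqrt M+(\delta^2\varsigma)^{1/3}+\varsigma$\\
Corollaries \ref{cor:up} and \ref{cor:low} & $1+\bar\delta_2/\sqrt M+(\bar\delta_{1/3}\varsigma)^{1/2}+\varsigma$\\
\hline
\end{tabular}
\end{table}

The last row is never larger in order than the others. With equal sparsities, $M\ge\delta^2$ and $\varsigma=1$, it is of order $\delta^{1/2}$, against $\delta^{2/3}$ for M4. If only a fraction $\delta^{-1/3}$ of these participants compress, then $\bar\delta_{1/3}\le8$ and the last row is of order one.

For changing budgets, consider \emph{alternating fades}. Split the participants into two equal halves and the rounds into periods of length $T\le\delta$. In each period one half uploads $d/\delta$ words per round and the other half uploads $d$. The halves swap roles after each period. Let $n_{m,t}\ge\delta\sigma^2/\alpha^2$, so that work is plentiful.

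\begin{corollary}\label{cor:fade}
Let $\tau'=1+\min\{T,\sqrt{\delta T/M}\}$. Under alternating fades, $\Phi_1(\alpha)\ge\alpha^2K/\tau'-\alpha G$. If $2\lambda T\le\delta$ and $3M\alpha\le G$, then also $\Phi_\lambda(\alpha)\le C\sqrt\lambda\,\alpha^2K/\tau'$.
\end{corollary}

\begin{proof}
Let $R>\alpha$, and take $s$ to be the first round of $J$. If $|J|>T$, then $D_m^J(s)=1$ and $v_m\le\alpha^2$ for all $m$, so $\cE_1(J,R)\le\alpha$. If $1\le|J|\le T$, then $v_m\le\delta R^2/|J|$. Every cut therefore has
\[
|I_j|\le1+\min\Big\{T,\frac{\delta R_j^2}{M\alpha^2}\Big\}\le\frac{\tau'R_j}\alpha,
\]
and summing proves the first claim.

For the second claim, cut along the periods. The faded half has $v_m\ge\delta R^2/(2\lambda T)$. So \eqref{eq:crit} holds with $u=M/2$ and $R=\alpha\max\{6,\sqrt{8\lambda MT/\delta}\}\le G$. This cut has weight at most $\alpha RK/T$. Combine this with $\Phi_\lambda(\alpha)\le\alpha^2K$.
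\end{proof}

The average bandwidth in this example is at least $d/2$, which would suggest a factor of order one. Using the worst bandwidth gives $1+\delta/\sqrt M$, and waiting out each fade gives $T$. At $T=\delta/\sqrt M\ge M^{1/4}$, the true factor is smaller than both of these by $M^{1/4}$.

\section{Conclusion}
We have shown that a minimum cut of the resource schedule governs non-convex FL with compressed uploads, and that an online algorithm nearly attains the resulting limit. The guarantee is for a new algorithm under the assumptions and budgets of \cite{li}, and we do not claim it for FT-LSGD-DB itself. The converse requires high dimension and $\alpha G\le L\Delta\le G^2$. Its instances have Gaussian gradient noise and may depend on the schedule. Removing the logarithmic gaps, and treating budgets that react to the transmitted data, are left open.

\section*{Appendix}

\subsection{Proof of Theorem \ref{thm:up}}
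The windows, the dropped sets, the minimizers in \eqref{eq:v} and the number $P$ depend only on the schedule and the parameters. They are therefore deterministic. Write $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$.

\begin{lemma}[Progress per step]\label{lem:steps}
Let $B$ be as in Theorem~\ref{thm:up}. For every admissible depth $h$, if $P\ge1$, then
\[
\|\nabla F(\hat w)\|_{L^2}\le\frac{2L\Delta}{P\alpha}+9(h+1)\alpha .
\]
\end{lemma}

\begin{proof}
First suppose that the rounding grid is all of $(\alpha/d)\mathbb Z$. Fix a step $p$ and condition on the past. We have $\|\mu_m\|\le R_p$, because $\|\nabla f_m\|\le G$ and each step has length at most $\alpha/L$. A sample of $\mu_m$ has coordinate variances $\sigma_i^2$ with $\sum_i\sigma_i^2\le2\sigma^2$.

For $m\notin X$, put $D=D_m^J(s)$ and $n=n_m^J(s)$. The decoded words cover a uniformly random set of $d/D$ coordinates. They were all sent in round $s$ or later, so each is a mean of at least $n$ samples. The permutation is independent of the samples. Before rounding, $\hat\mu_m$ is therefore unbiased, and
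\[
\E\|\hat\mu_m-\mu_m\|^2\le\sum_i\Big[D\Big(\mu_{m,i}^2+\frac{\sigma_i^2}n\Big)-\mu_{m,i}^2\Big]\le2v_m .
\]
These estimates are independent across participants. Rounding changes each by at most $D\sqrt{d/D}\cdot\alpha/(2d)\le\alpha/2$. The stopping rule now gives
\[
\Big\|\frac1M\sum_{m\notin X}\hat\mu_m-\frac1M\sum_m\mu_m\Big\|_{L^2}\le\sqrt2\,\alpha+\frac\alpha2\le2\alpha .
\]

Passing from $p$ to $p-2^j$ clears one of the lowest $h$ binary digits. So $g_p$ is a sum of at most $h+1$ such estimates, and their targets telescope to $\nabla F(w_p)$. Thus $r_p=g_p-\nabla F(w_p)$ satisfies $\|r_p\|_{L^2}\le2(h+1)\alpha$.

By smoothness,
\[
F(w_{p+1})\le F(w_p)-\frac\alpha L(\|g_p\|-\|r_p\|)+\frac{\alpha^2}{2L}.
\]
Summing over $p<P$ gives
\[
\bar g\le\frac{L\Delta}{P\alpha}+\frac\alpha2+\frac1P\sum_{p<P}\|r_p\| .
\]
At least $P/2$ indices satisfy $\|g_p\|\le2\bar g$. Hence
\begin{align*}
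\|\nabla F(\hat w)\|_{L^2}&\le2\|\bar g\|_{L^2}+\Big(\frac2P\sum_{p<P}\E\|r_p\|^2\Big)^{1/2}\\
&\le\frac{2L\Delta}{P\alpha}+8(h+1)\alpha .
\end{align*}

Finally, consider the finite grid. At most $PMd$ values are decoded, each with second moment at most $3G^2$ before rounding. With probability at least $1-\alpha^2/G^2$, none exceeds $G^2\sqrt{3PMd}/\alpha$ in magnitude. Every step divisible by $2^h$ takes at least one round, so $P\le2^hK\le2KG/\alpha$, and the finite grid covers this range. The runs with the two grids thus have the same output outside an event of probability $\alpha^2/G^2$. Since $\|\nabla F\|\le G$, that event adds at most $\alpha$ to the bound.
\end{proof}

Now let $h=\lceil\log_2(G/\alpha)\rceil$. Consider the nonempty intervals occupied by steps $0,\dots,P$, where step $P$ is unfinished. They partition the rounds. The interval of step $0$ is among them, because $\cE_1(\emptyset,G)>\alpha$. If step $p$ occupies $I$, then it did not stop after $I^-$, so $\cE_1(I^-,R_p)>\alpha$. The run of the algorithm therefore produces a cut.

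For $0\le j\le h$, at most $P/2^j$ of the indices $1,\dots,P$ are divisible by $2^j$. Since $G\le2^h\alpha$,
\[
L\Delta\le\Phi_1(\alpha)\le\alpha\sum_{p=1}^PR_p\le(h+1)P\alpha^2 .
\]
In particular $P\ge1$, and Lemma~\ref{lem:steps} gives $\|\nabla F(\hat w)\|_{L^2}\le11(h+1)\alpha$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:low}}
We build a chain of stages. In each stage, one group of participants holds noisy copies of a secret vector. The next stage is revealed only when a participant outside the group makes a query correlated with that vector. All secrets use the same $d_0=\lfloor d/2\rfloor$ coordinates. The universal constants $\kappa,C_1,C_2,c_2,c_1$ below are chosen in this order, and the constant $C$ of the theorem is chosen last.

\subsubsection{From a cut to stages}
Fix a cut of weight less than $L\Delta$. Since $\alpha G\le L\Delta$,
\[
r+1\le\sum_{j=0}^rR_j/\alpha\le2L\Delta/\alpha^2\le d .
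\]
For each interval $I$ of the cut, with radius $R$, there is a set $S\subseteq\cM$ such that
\begin{equation}\label{eq:S}
\frac{M\alpha}{4R}\le|S|\le\frac{2M}3,\qquad
\min_{m\in S}v_m(I^-,R)\ge\frac{M^2\alpha^2}{8\ell|S|}.
\end{equation}
To see this, sort the variances as $v_1\ge\dots\ge v_M$ and put $u_0=\lfloor M\alpha/(2R)\rfloor$. Dropping the first $u_0$ participants in \eqref{eq:cut} shows that $\sum_{u>u_0}v_u>M^2\alpha^2/4$. As $\sum_{u\le M}1/u\le\ell$, some $u>u_0$ has $uv_u>M^2\alpha^2/(4\ell)$. Take $S$ to be the first $\lceil u/2\rceil$ participants.

Assign to each interval, in order, a block of $\lceil\log_2(8d)\rceil$ stages. Number all stages $1,\dots,N$. Stage $i$ inherits the set $S_i$ of its interval. Its \emph{scale} $W_i$ is the power of two in $[R/\alpha,2R/\alpha)$. There are at most $\ell$ distinct scales, the largest is $W_{\max}\le2G/\alpha$, and
\begin{equation}\label{eq:Lam}
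\frac M{|S_i|}\le4W_i,\qquad N\le\Lambda:=\sum_iW_i\le\frac{C\ell L\Delta}{\alpha^2}.
\end{equation}

\subsubsection{The instance}
Fix smooth functions $q,\psi,\chi$ on $\R$, with bounded first and second derivatives, such that:
\begin{itemize}
\item $q$ is nondecreasing, $q=0$ on $(-\infty,1]$, and $q=1$ on $[2,\infty)$;
\item $\psi\ge0$ is supported in $[-1,1]$, and $\psi'\ge1$ on $[-\frac12,\frac12]$;
\item $\chi$ is nondecreasing, $\chi=0$ on $(-\infty,1]$, and $\chi'=1$ on $[2,\infty)$.
\end{itemize}
In any dimension, let $\phi(y)=(1-q(\|y\|-1))y$. This map is the identity for $\|y\|\le2$ and has norm at most $3$. Its first two derivatives are bounded independently of the dimension.

Define $\Gamma_W$ by $\Gamma_W(0)=0$ and
\[
\Gamma_W'(s)=q(4|s|)\,(1-q(s/W-2)).
\]
Then $\Gamma_W\le4W$. Its derivative is $0$ for $|s|\le\frac14$ and for $s\ge4W$. It is $1$ for $s\le-\frac12$ and for $\frac12\le s\le3W$.

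Draw independent vectors $\theta_i,\zeta_{m,i}\sim\mathcal N(0,\mathrm{Id}/d_0)$ in $\R^{d_0}$. Set $g_{m,i}=0$ for $m\notin S_i$. For $m\in S_i$, set
\[
g_{m,i}=\frac M{|S_i|}\theta_i+\beta_i\zeta_{m,i},\quad
\beta_i=\min\Big\{W_i,\frac M{100\sqrt{|S_i|}}\Big\}.
\]
Write $\theta_i'=\frac1M\sum_mg_{m,i}$.

The variables are a clock $x\in\R^{2N}$ and a vector $y\in\R^{d_0}$. The clock coordinates $j=2i-1,2i$ have scale $W(j)=W_i$. For each scale $W$, define the vector of gates
\[
(A_i(x))_{i:W_i=W}=\phi\Big(\big(q(\tfrac{x_{2i-1}}W)-q(\tfrac{x_{2i}}W)\big)_{i:W_i=W}\Big).
\]
With the convention $q(x_0)=1$, let
\begin{align*}
\Psi(x)&=\sum_{j=1}^{2N-1}q(x_{j+1})\psi(x_j)+\sum_{i=1}^Nq(x_{2i-2})\psi(x_{2i-1}),\\
U_i(x,y)&=q(x_{2i-1})\,\psi(x_{2i})\,q(4\ip{\theta_i}{\phi(y)}),\\
V_g(x,y)&=\sum_{i=1}^NA_i(x)\ip{g_i}{W_i\phi(y/W_i)}.
\end{align*}
For a small constant $\kappa\in(0,1)$, put
\begin{align*}
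\tilde f_m={}&-\sum_j\Gamma_{W(j)}(x_j)+\chi(\|y\|)\\
&-\kappa\Big[\Psi+\sum_{i:m\notin S_i}\frac M{M-|S_i|}U_i+V_{g_m}\Big].
\end{align*}
In the average $\tilde F$ of these functions, the bracket becomes $\Psi+\sum_iU_i+V_{\theta'}$.

We hide the clock in another $d_0$ coordinates $z$. Take $2N$ disjoint sets of $d_1=\lfloor d_0/(2N)\rfloor$ coordinates, and let $e_j$ be an independent uniform unit vector supported on the $j$-th set. With $\varrho=8\Lambda$, define
\begin{align*}
x_j(z)&=\ip{e_j}{\varrho\,\phi(z/\varrho)},\\
\hat f_m(z,y)&=\tilde f_m(x(z),y)+C_1\sqrt N\varrho\,\chi(\|z\|/\varrho),
\end{align*}
and let $\hat F$ be the average. One coordinate is unused if $d$ is odd. The local losses are
\[
f_m(w)=\frac{C_2\ell a^2}L\,\hat f_m\Big(\frac{Lw}{C_2\ell a}\Big),\qquad a=\frac{c_1\alpha}{\ell^2}.
\]
Thus $\nabla f_m=a\nabla\hat f_m$ at corresponding points. We describe queries and the output in the coordinates $(z,y)$.

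A call by participant $m$ returns the gradient with $g_{m,i}$ replaced by $g_{m,i}+\nu\xi_i$, for every $i$ with $m\in S_i$. The vectors $\xi_i\sim\mathcal N(0,\mathrm{Id}/d_0)$ are drawn afresh for each call, and $\nu^2=c_2\sigma^2/(\ell a^2)$. The answer is unbiased because $V_g$ is linear in $g$.

Let $\mathcal G$ be the event that:
\begin{itemize}
\item $\|\theta_i\|\ge0.9$ for all $i$;
\item the matrices with columns $(\theta_i)_i$ and $(\theta_i'-\theta_i)_i$ have operator norms at most $3$ and $0.03$;
\item for all $m$ and $W$, the matrix $(g_{m,i})_{i:W_i=W}$ has operator norm at most $15W$.
\end{itemize}
A matrix with $d_0$ rows, at most $d_0$ columns and independent $\mathcal N(0,1/d_0)$ entries has norm above $2+s$ with probability at most $e^{-d_0s^2/2}$. Our matrices have this form, with columns rescaled by at most $1$, $0.01$ and $5W$. Together with the chi-square tail bound and \eqref{eq:dim}, this gives $\Pr(\mathcal G)\ge7/8$.

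\begin{lemma}[Admissibility]\label{lem:adm}
On $\mathcal G$, the instance satisfies Assumptions \ref{a1} and \ref{a2}.
\end{lemma}

\begin{proof}
The gate vector of scale $W$ is bounded, and its first two derivatives are $\mathcal O(1/W)$ and $\mathcal O(1/W^2)$. Let $\Xi=(g_i)_{i:W_i=W}$. The part of $V_g$ of scale $W$ then has
\begin{equation}\label{eq:scale}
\text{gradient }\mathcal O(\|\Xi\|)\quad\text{and Hessian }\mathcal O(\|\Xi\|/W).
\end{equation}
Summing over the dyadic scales, $V_{g_m}$ has gradient $\mathcal O(W_{\max})$ and Hessian $\mathcal O(\ell)$.

The functions $\sum_j\Gamma_{W(j)}(x_j)$ and $\Psi$ have bounded partial derivatives and tridiagonal Hessians with bounded entries. Each $U_i$ has bounded derivatives and a coefficient of at most $3$. Since $\sum_i\ip{\theta_i}{\phi(y)}^2\le81$, all but $\mathcal O(1)$ of the $U_i$ vanish near any given point. Finally, $x(z)$ has derivatives $\mathcal O(1)$ and $\mathcal O(1/\varrho)$, and $\sqrt N+W_{\max}\le\varrho$. Therefore
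\[
\|\nabla\hat f_m\|\le C(\sqrt N+W_{\max}),\qquad\|\nabla^2\hat f_m\|\le C\ell .
\]
Bounding each term also gives $\hat F(0)-\inf\hat F\le C\Lambda$.

For large $C_2$, each $f_m$ is thus $L$-smooth. The noise terms of different scales are independent and centered. By \eqref{eq:scale}, the variance is at most $C\ell a^2\nu^2$, which is at most $\sigma^2/4$ for small $c_2$. For small $c_1$, \eqref{eq:Lam} and $L\Delta\le G^2$ give a gap of at most $C\ell a^2\Lambda/L\le\Delta$, and $\|\nabla f_m\|\le Ca\sqrt\ell\,G/\alpha\le G/2$. Since $\sigma\le G$, the second moment is at most $G^2$.
\end{proof}

\begin{lemma}[Large gradient]\label{lem:grad}
On $\mathcal G$, if $|x_{2N}(z)|<\frac14$, then $\|\nabla\hat F(z,y)\|\ge\kappa/6$.
\end{lemma}

\begin{proof}
We first show that $\|\nabla\tilde F(x,y)\|\ge\kappa/2$ when $|x_{2N}|<\frac14$. Suppose not.

By \eqref{eq:scale}, every clock partial derivative of $\Psi+\sum_iU_i+V_{\theta'}$ is $\mathcal O(1)$. For small $\kappa$, no coordinate can then have $\Gamma'_{W(j)}(x_j)=1$. So each coordinate is either \emph{low}, meaning $|x_j|<\frac12$, or \emph{high}, meaning $x_j>3W(j)$.

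At a low coordinate, $\partial_j\tilde F\le-\kappa\gamma_j$, where $\gamma_j\ge0$ is the total coefficient of $\psi(x_j)$ in $\Psi+\sum_iU_i$. Thus $\gamma_j<1$. By the first sum in $\Psi$, no low coordinate is followed by a high one. The coordinate $x_{2N}$ is low, and by the second sum the first low index is even, say $2i$. Consequently $A_i(x)=1$, all other gates vanish, and $U_{i'}(x,\cdot)\equiv0$ for $i'\ne i$. Also, $\gamma_{2i}<1$ forces $\ip{\theta_i}{\phi(y)}<\frac12$.

If $\|y\|\ge2$, then $\|\nabla_y\tilde F\|\ge1-C\kappa$, a contradiction. If $\|y\|<2$, then
\[
\nabla_y\tilde F=\omega y-\kappa\big[(1+\gamma)\theta_i+(\theta_i'-\theta_i)\big],
\]
where $\gamma,\omega\ge0$, and $\omega=0$ unless $\|y\|>1$. When $\|y\|>1$, the distance from $\theta_i$ to the ray through $y$ is at least $\sqrt{0.81-0.25}>0.7$. In either case $\|\nabla_y\tilde F\|\ge(0.7-0.03)\kappa$, again a contradiction.

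We now pass to $\hat F$. Since $\|\nabla_x\tilde F\|\le C\sqrt N$, a large $C_1$ gives $\|\nabla_z\hat F\|\ge1$ for $\|z\|\ge2\varrho$. For $\|z\|<2\varrho$, we have $x_j=\ip{e_j}z$ and
\[
\nabla_z\hat F=\sum_j(\partial_j\tilde F)e_j+\omega'z,
\]
where $\omega'\ge0$, and $\omega'=0$ unless $\|z\|>\varrho$. If $|x_j|\ge4W(j)$, then $x_j\partial_j\tilde F\ge0$. Projecting away the remaining $e_j$ gives
\[
\|\nabla_z\hat F\|^2\ge\omega'^2(\|z\|^2-32\Lambda^2)\ge\tfrac12\|\omega'z\|^2 .
\]
Hence $\|\nabla_x\tilde F\|\le(1+\sqrt2)\|\nabla_z\hat F\|$, and so $\|\nabla\hat F\|\ge\|\nabla\tilde F\|/3$.
\end{proof}

\subsubsection{Information in a window}
The next lemma takes the order of working and talking into account. Mutual information $\mathsf I$ is measured in nats.

\begin{lemma}[Information]\label{lem:info}
Let $\theta,\zeta_m,\xi_{m,u}$ be independent standard Gaussian vectors in $\R^{d_0}$, and let $\mu,\beta,\nu>0$. At fixed times, participant $m\in S$ receives finitely many samples
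\[
X_{m,u}=\mu\theta+\beta\zeta_m+\nu\xi_{m,u},\qquad u=1,2,\dots
\]
Messages of fixed lengths are published in a fixed order. Each is a function of the earlier messages and of its author's samples so far. Let $b_{m,u}$ be the number of bits that $m$ publishes after receiving sample $u$. Then the transcript $\Pi$ satisfies
\[
\mathsf I(\theta;\Pi)\le Cd_0\ln^2(2d_0)\sum_{m\in S}\max_u\frac{\mu^2\min\{1,b_{m,u}/d_0\}}{\beta^2+\nu^2/u},
\]
where an empty maximum is zero.
\end{lemma}

\begin{proof}
The Gaussian logarithmic Sobolev inequality~\cite{gross} states that
\[
\E[g\ln g]-\E g\,\ln\E g\le\tfrac12\E\big[\|\nabla g\|^2/g\big]
\]
for a smooth positive function $g$ of a standard Gaussian vector. Apply it to $g(\theta)=\Pr(\Pi=\pi\mid\theta)$ and sum over the transcripts $\pi$ of positive probability. This gives
\[
\mathsf I(\theta;\Pi)\le\tfrac12\E\Big\|\sum_m\E[Z_m\mid\Pi,\theta]\Big\|^2,
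\]
where $Z_m$ is the score, with respect to $\theta$, of all samples of $m$.

Fix $\theta$ from now on. Every prefix of $\Pi$ defines a product event in the participants' samples, so these samples remain independent across participants given the prefix. For $m\ne m'$ we therefore have
\[
\E\ip{\E[Z_m\mid\Pi]}{\E[Z_{m'}\mid\Pi]}=\E\ip{Z_m}{Z_{m'}}=0 .
\]
It remains to bound $\|\E[Z_m\mid\Pi]\|_{L^2}$ for one $m$.

Let $\bar X_u$ be the mean of its first $u$ samples. Their score is
\[
Z^{(u)}=\frac{\mu(\bar X_u-\mu\theta)}{\beta^2+\nu^2/u},\qquad Z^{(0)}=0 .
\]
It has covariance $\iota_u\mathrm{Id}$, where $\iota_u=\mu^2/(\beta^2+\nu^2/u)$ and $\iota_0=0$. Its covariance with each of the first $u$ samples is $\mu\,\mathrm{Id}$. Hence, for $u'<u$, the increment $Z^{(u)}-Z^{(u')}$ is independent of the first $u'$ samples. It equals $\sqrt{\iota_u-\iota_{u'}}\,Y$ for a standard Gaussian vector $Y$.

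Expand $\mathsf I(Y;\Pi)$ by the chain rule. Messages published before sample $u'+1$ arrives are jointly independent of $Y$. Later messages of other participants contribute nothing, by conditional independence. So $\mathsf I(Y;\Pi)\le b_{m,u'+1}\ln2$. Any distribution with mean $\bar y$ has divergence at least $\|\bar y\|^2/2$ from the standard Gaussian. Together with Jensen's inequality, this gives
\[
\E\|\E[Y\mid\Pi]\|^2\le2\min\{d_0,b_{m,u'+1}\}.
\]

The integer $\min\{d_0,b_{m,u}\}$ is nonincreasing in $u$. Split the sample indices into at most $2+\log_2d_0$ consecutive groups on which it is zero or varies by at most a factor of two. A group $(u',u]$ contributes at most $(4\iota_u\min\{d_0,b_{m,u}\})^{1/2}$ to $\|\E[Z_m\mid\Pi]\|_{L^2}$. The triangle inequality finishes the proof.
\end{proof}

\subsubsection{A reference run}
We may assume that all calls are used, and we fix their order within each round. We define a reference run of the protocol, with the same randomness as the true run but with modified answers. It starts in stage $1$.

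In stage $i$, a call at $(z,y)$ \emph{opens} the stage if it is made by some $m\notin S_i$ and $\ip{\theta_i}{\phi(y)}\ge\frac14$.
\begin{itemize}
\item A call that does not open the stage is answered as if $e_j=0$ for all $j\ge2i$ and $U_i$ were absent.
\item An opening call is answered as if $e_j=0$ for all $j>2i$. Stage $i+1$ starts immediately afterwards. The run stops if $i=N$.
\end{itemize}
In both cases $A_{i'}$ and $U_{i'}$ vanish for $i'>i$. So the answers involve no Gaussian vector of a later stage.

Suppose that a query in stage $i$ satisfies
\begin{equation}\label{eq:noskip}
|x_j(z)|<\tfrac14\quad\text{for all }j\ge2i .
\end{equation}
Then its reference answer equals its true answer. Indeed, for $j\ge2i$, the quantities $\Gamma_{W(j)}(x_j)$, $q(x_j)$ and $q(x_j/W(j))$ vanish near the query. Every occurrence of $\psi(x_j)$ is multiplied by one of them, except in $U_i$. That term is absent for $m\in S_i$, vanishes near any other non-opening query, and is kept for an opening query.

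Let $\mathcal B$ be the event that some query, or the output, of the reference run violates \eqref{eq:noskip} in its current stage. Fix $j$. While the stage satisfies $2i\le j$, the queries and output agree with those of a reference run with $e_j$ replaced by zero. That run is independent of $e_j$. For a fixed vector $v$ with $\|v\|\le3\varrho$, concentration on the sphere gives $\Pr(|\ip{e_j}v|\ge\frac14)\le2e^{-d_1/(288\varrho^2)}$. By \eqref{eq:dim} and \eqref{eq:Lam},
\[
\Pr(\mathcal B)\le4NQ\,e^{-d_1/(288\varrho^2)}\le\tfrac18 .
\]

\begin{lemma}[Delay]\label{lem:delay}
Let stage $i$ belong to the interval $I$. Condition on the protocol's randomness, on all $e_j$, and on all Gaussian vectors of the other stages, including their call noise. These determine whether and when stage $i$ starts. If it starts in round $\min I$ or later, then it is opened by round $\max I$ with conditional probability at most $\frac12$.
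\end{lemma}

\begin{proof}
We may assume that the stage starts within $I$. Continue the run with non-opening answers only. This changes no query up to and including the first opening one.

Put $J=I^-$. Let $\Pi$ consist of the uploads of $S_i$ made in $J$ after the stage starts. The answers to participants outside $S_i$ involve no Gaussian vector of stage $i$. Their uploads in $J$, the broadcasts, and their queries through round $\max I$ are therefore functions of the relevant prefix of $\Pi$. A member of $S_i$ sees stage $i$ only through the samples $g_{m,i}+\nu\xi_i$. After scaling by $\sqrt{d_0}$, Lemma~\ref{lem:info} applies with $\mu=M/|S_i|$ and $\beta=\beta_i$.

We bound the ratio in that lemma. Suppose that sample $u$ of $m$ arrives in round $s\in J$. Then $u\le2n_m^J(s)$ and $b_{m,u}=Bk_m^J(s)$, which we may assume is positive. Put $D=D_m^J(s)$. Since $\lambda\ge3B$, we have $\min\{1,b_{m,u}/d_0\}\le1/D$. If $D>1$, this improves to $3B/(\lambda D)$.

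Let $\Omega=M^2/|S_i|=\mu^2|S_i|$, and let $R$ be the radius of $I$. By \eqref{eq:S}, one of two cases holds.
\begin{itemize}
\item $D\sigma^2/n_m^J(s)\ge\Omega\alpha^2/(16\ell)$. Then $D\nu^2/u\ge c_2\Omega\ell^2/(32c_1^2)$, and the ratio is at most $32c_1^2/(c_2\ell^2|S_i|)$.
\item $(D-1)R^2\ge\Omega\alpha^2/(16\ell)$. Then $D>1$ and $D\beta_i^2\ge\Omega/(10^4\ell)$, and the ratio is at most $3\cdot10^4B\ell/(\lambda|S_i|)$.
\end{itemize}
For small $c_1$ and a large constant in $\lambda$, it follows that $\mathsf I(\theta_i;\Pi)\le d_0/2000$.

If $\theta_i$ were independent of $\Pi$, some query outside $S_i$ would open the stage with probability at most $p_0=Qe^{-d_0/288}$, because $\|\phi\|\le3$. By \eqref{eq:dim}, $\ln(1/p_0)\ge d_0/500$. Data processing for this event bounds its actual probability by
\[
\frac{\mathsf I(\theta_i;\Pi)+\ln2}{\ln(1/p_0)}\le\frac12 .\qedhere
\]
\end{proof}

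\subsubsection{Completing the proof}
Call block $j$ \emph{fast} if it starts in round $\min I_j$ or later and all its stages are opened by round $\max I_j$. The history of the earlier stages is determined by the conditioning in Lemma~\ref{lem:delay}. Applying that lemma successively, a block is fast with probability at most $1/(8d)$. There are at most $d$ blocks, so with probability at least $7/8$ none is fast. In that case, induction on $j$ shows that block $j$ is not completed by round $\max I_j$. In particular, stage $N$ is never opened.

With probability at least $5/8$, no block is fast, $\mathcal G$ holds, and $\mathcal B$ does not occur. The true run then equals the reference run, and its output has $|x_{2N}|<\frac14$. Lemma~\ref{lem:grad} gives
\[
\E\big[\mathbf 1_{\mathcal G}\|\nabla F(\hat w)\|^2\big]\ge\frac58\Big(\frac{a\kappa}6\Big)^2=\frac{c\,\alpha^2}{\ell^4}.
\]
Hence some realization of $(\theta_i,\zeta_{m,i},e_j)$ in $\mathcal G$ has at least this expected error. By Lemma~\ref{lem:adm}, that instance satisfies both assumptions. \hfill$\square$

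\begin{thebibliography}{99}
\bibitem{li} L. Li, D. Shi, R. Hou, H. Li, M. Pan, and Z. Han, ``To talk or to work: Flexible communication compression for energy efficient federated learning over heterogeneous mobile edge devices,'' arXiv:2012.11804, 2020.
\bibitem{basu} D. Basu, D. Data, C. Karakus, and S. Diggavi, ``Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations,'' in \emph{NeurIPS}, 2019.
\bibitem{ef21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{NeurIPS}, 2021.
\bibitem{ef21m} I. Fatkhullin, A. Tyurin, and P. Richt\'arik, ``Momentum provably improves error feedback!'' in \emph{NeurIPS}, 2023.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' arXiv:2206.03665, 2022.
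\bibitem{he} Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression,'' arXiv:2305.07612, 2023.
\bibitem{marina} E. Gorbunov, K. Burlachenko, Z. Li, and P. Richt\'arik, ``MARINA: Faster non-convex distributed learning with compression,'' in \emph{ICML}, 2021.
\bibitem{m4} G. Begunov and A. Tyurin, ``Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits,'' arXiv:2605.07795, 2026.
\bibitem{shadow} A. Tyurin, M. Pozzi, I. Ilin, and P. Richt\'arik, ``Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity,'' arXiv:2402.04785, 2024.
\bibitem{tyurin} A. Tyurin, ``Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics,'' arXiv:2408.04929, 2024.
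\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' arXiv:2206.00846, 2022.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{malenia} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' arXiv:2305.12387, 2023.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{as15} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
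\bibitem{wu} W. Wu et al., ``Matching randomized bounds for finite-sum nonconvex-concave optimization,'' arXiv:2610.16991, 2026.
\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' arXiv:1902.02890, 2019.
\bibitem{bo} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.
\bibitem{gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.
\end{thebibliography}
\end{document}
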